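\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\expit{\mathrm{expit}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large Doubly robust estimation without nuisance fitting\\[3pt]
for logistic partially linear models with bounded exposures}

\vspace{.1in}
Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
The exposure coefficient in a logistic partially linear model can be estimated if either a model for the nonparametric component or a model for the mean exposure among controls is correct. Suppose that the exposures are bounded, the coefficient lies in a known ball, and both working models are linear in $d$ regressors. We construct an estimating function that contains no nuisance parameter and is exactly unbiased under either model. It gives doubly robust confidence sets at every sample size $n$.

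Suppose further that responses and exposures are nondegenerate given the covariates, and that the regressors are integers with mean absolute row sum at most $k$, as with multiway fixed effects. Then the estimator and the confidence sets converge at rate $n^{-1/2}$ for $d\le cn/\log(1+k)$, with no other condition on the design. For fixed $k\ge2$, this range is optimal up to a factor free of $k$. A rounded version covers arbitrary real regressors for $d\le cn/\log n$, if the nonparametric component is bounded by $n$. When $d$ is of smaller order than these limits and the coefficient is interior, a blocked version is asymptotically normal under either model. If both models are correct, it has the same influence function as the simple estimator of Tan (2019).

\paragraph{Key words and phrases.} Conditional inference; Double robustness; Fixed effects; Incidental parameters; Logistic models; Partially linear models.

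\section{Introduction}

Let $Y$ be a binary response, $Z$ a vector of $q$ exposures, and $X$ a collection of other covariates. The logistic partially linear model is
\begin{align}
P(Y=1\mid Z,X)=\expit\{\beta^{*\T}Z+g^*(X)\}, \label{eq:model}
\end{align}
where $\expit(t)=1/(1+\me^{-t})$ and $g^*$ is unrestricted. Write $f^*(X)=E(Z\mid Y=0,X)$. Building on Chen (2007) and Tchetgen Tchetgen et al.~(2010), Tan (2019, Proposition 2) showed that, for a weight $\phi$, the function
\begin{align}
\{Y\me^{-\beta^\T Z-g(X)}-(1-Y)\}\,\phi(X)\{Z-f(X)\} \label{eq:tan}
\end{align}
has mean zero at $\beta^*$ whenever $g=g^*$ or $f=f^*$. Substituting two fitted models of fixed dimension gives, under regularity conditions, an estimator that is asymptotically normal at rate $n^{-1/2}$ if either model is correct.

The unbiasedness of (\ref{eq:tan}) concerns the true value of a nuisance function, and much later work deals with the error from estimating that value. Liu et al.~(2021) and Ghosh \& Tan (2022) allow many regressors, provided that the number of nonzero coefficients is of smaller order than $n^{1/2}$, up to a logarithm. Dukes et al.~(2024) and Bonvini et al.~(2024) allow flexible fits under rate and smoothness conditions.

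Dense nuisance parameters have been studied in related problems. Lin et al.~(2024) show that plug-in Z-estimators can fail at dimension $d\asymp n^{1/2}$, and that the jackknife reaches about $n^{2/3}$. Chang \& Kuchibhotla (2026) reach $d=o(n/\log^2n)$ for linear projection parameters, and Bonhomme et al.~(2026) construct moments that are orthogonal to a prescribed order. Chen et al.~(2024) allow $d\asymp n$ for Gaussian designs and for linear images of independent coordinates. These distributional assumptions exclude factors with many levels. For logistic models with two sets of fixed effects, one can correct the bias when the number of observations per level diverges (Fern\'andez-Val \& Weidner 2016), or use small configurations in which the effects cancel (Graham 2017; Jochmans 2018; Bonhomme \& Dano 2024). Those methods assume a correct outcome model.

We strengthen Tan's result by eliminating the nuisance parameters. Let $U=U(X)$ be a vector of $d$ regressors, including the constant 1, and consider the working models
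\begin{align}
g^*(X)=\alpha^\T U\ \text{ for some }\alpha,\qquad\qquad f^*(X)=\Gamma U\ \text{ for some }\Gamma. \label{eq:working}
\end{align}
Assume that $Z$ is bounded, $\beta^*$ lies in a known ball, and at least one model in (\ref{eq:working}) is correct. We give an estimating function of the whole sample that involves neither $\alpha$ nor $\Gamma$ and has mean exactly zero at $\beta^*$. It yields confidence sets with finite-sample coverage (Proposition~\ref{pro:valid}).

An unbiased function need not be informative, and our main task is to show when this one is. Under a nondegeneracy condition on $Y$ and $Z$, it gives the rate $n^{-1/2}$ as soon as $\sum_iY_iU_i$ has at most $\me^{cn}$ possible values (Proposition~\ref{pro:rate}). In particular, the working models may contain a fixed number of factors whose total number of levels is a small constant fraction of $n$ (Proposition~\ref{pro:design}). The factors may be crossed in any pattern, and each level may be observed only a bounded number of times. We are not aware of a published rate of this generality for crossed factors, even with a correct outcome model.

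Section~\ref{sec:eff} treats asymptotic normality, for which the sample is divided into a growing number of blocks. For a fixed number of factors with $d=o(n)$ and an interior $\beta^*$, nothing is lost relative to Tan's simple estimator when both models are correct. That section also gives a lower bound matching our range of dimensions for bounded integer regressors.

The construction combines two known devices. One is subsampling to shift a logistic coefficient, as in local case-control sampling (Fithian \& Hastie 2014). The other is conditioning on a sufficient statistic (Cox 1958; Rosenbaum 1984), or on an approximately sufficient one (Barber \& Janson 2022). Shah \& B\"uhlmann (2023) showed that regression tests of no effect can remain valid under a linear exposure model alone. Our contributions are the exact double robustness at every $\beta^*$, and the counting argument that gives the rate when either model is wrong.

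\section{Doubly robust estimation} \label{sec:DR}

All probabilities are conditional on $X_1,\ldots,X_n$, which may be arbitrary. The pairs $(Y_i,Z_i)$ are independent and satisfy (\ref{eq:model}). This includes independent and identically distributed sampling. Write $g_i=g^*(X_i)$, $f_i=f^*(X_i)$ and $U_i=U(X_i)$. Let $|\cdot|$ be the Euclidean norm and $|\cdot|_\infty$ the maximum norm. After rescaling $Z$, we assume
\begin{itemize}
\item[(C1)] $|Z_i|\le1$ for all $i$, and $\beta^*\in\mathcal B=\{\beta:|\beta|\le B\}$ for a known $B$.
\end{itemize}
Boundedness conditions of this kind are also used by Liu et al.~(2021).

Let $s$ be a function on $\{0,1\}^n$, chosen from the covariates, such that $s(v)$ determines $\sum_iv_i$. Denote by $N$ the number of its values. The leading choice is
\begin{align}
s(v)=\sum_{i=1}^nv_iU_i. \label{eq:exact}
\end{align}
Fix weights $a_i=a(X_i)\in(0,1]$, for example $a_i=1$. Given the data and a trial value $\beta\in\mathcal B$, make two auxiliary draws.
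\begin{enumerate}
\item Draw independent Bernoulli variables $D_i$ with success probabilities
\[
w_i(\beta)=\tfrac12a_i\exp(-B-Y_i\beta^\T Z_i)\le\tfrac12 .
\]
Call observation $i$ retained if $D_i=1$, and put $V_i=D_iY_i$.
\item Draw $V'$ uniformly from the set $\{v\in\{0,1\}^n: v_i\le D_i\text{ for all }i,\ s(v)=s(V)\}$.
\end{enumerate}
Let $E^\circ_\beta$ denote expectation over these draws, with the data held fixed. Our estimating function is
\begin{align}
T(\beta)=E^\circ_\beta(W),\qquad W=\sum_{i=1}^n(V_i-V_i')Z_i. \label{eq:T}
\end{align}
It is a nonrandomized function of the data and is smooth in $\beta$. Let $\hat\beta$ be a measurable minimizer of $|T(\beta)|$ over $\mathcal B$.

At $\beta=\beta^*$, the first draw makes responses and exposures independent among the retained observations, with log odds $g_i$ and exposure means $f_i$. If the outcome model is correct, the second draw with (\ref{eq:exact}) makes $V$ and $V'$ exchangeable. If the exposure model is correct, it makes $\sum_i(V_i-V_i')f_i$ vanish. Thus the same draw removes either nuisance parameter.

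To cover other choices of $s$, define for a scalar or vector sequence $h=(h_1,\ldots,h_n)$
\[
\Delta(h)=\max\Big\{\Big|\sum_i(v_i-v_i')h_i\Big|:s(v)=s(v')\Big\},\qquad \epsilon=\min\{\Delta(g),\Delta(f)\}.
\]
With (\ref{eq:exact}), we have $\epsilon=0$ if either model in (\ref{eq:working}) is correct. All proofs are in the Appendix.

\begin{pro} \label{pro:valid}
Assume (C1). If $\epsilon=0$, then $E\{T(\beta^*)\}=0$. If $\epsilon\le1$, then for every $\tau\in(0,1)$ the set
\[
\mathcal C_\tau=\Big\{\beta\in\mathcal B:|T(\beta)|_\infty\le1+\sqrt{2n\log(4q/\tau)}\Big\}
\]
contains $\beta^*$ with probability at least $1-\tau$.
\end{pro}

For a rate of convergence we need two further conditions. The constants $\sigma,\omega>0$ in them do not have to be known.
\begin{itemize}
\item[(C2)] All eigenvalues of each $\var(Z_i\mid Y_i=0)$ are at least $\sigma$, and
\[
\frac1n\sum_{i=1}^na_i\min\{P(Y_i=0),P(Y_i=1)\}\ge\omega .
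\]
\item[(C3)] $\log N\le\omega\me^{-2B}n/4$.
\end{itemize}

\begin{pro} \label{pro:rate}
Assume (C1)--(C3) and $\epsilon\le1$. There is a constant $C$, depending only on $(q,B,\sigma,\omega)$, such that for all $n$ and all $t\ge1$,
\[
P\big(|\hat\beta-\beta^*|>Ct\,n^{-1/2}\big)\le C\me^{-t^2}.
\]
Moreover, with probability at least $1-C\me^{-t^2}$, every point of $\mathcal C_\tau$ lies within distance $C\{t+\sqrt{\log(1/\tau)}\}n^{-1/2}$ of $\beta^*$.
\end{pro}

The next result translates (C3) into a bound on the number of regressors.

\begin{pro} \label{pro:design}
Suppose that at least one model in (\ref{eq:working}) is correct. There is $c>0$, depending only on $(B,\omega)$, for which the following hold.
\begin{itemize}
\item[(a)] Let $U_i\in\mathbb Z^d$ with $n^{-1}\sum_{i,j}|U_{ij}|\le k$, and take $s$ as in (\ref{eq:exact}). Then $\epsilon=0$ and $\log N\le d\log(1+kn/d)$. Condition (C3) holds if $d\le cn/\log(1+k)$.
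\item[(b)] Let $U_i\in\mathbb R^d$ be arbitrary, $n\ge2$ and $\max_i|g_i|\le n$. Let the columns of $Q$ be an orthonormal basis of the column space of $(U_1,\ldots,U_n)^\T$. Take $s(v)=(\sum_iv_i,\lfloor n^4Q^\T v\rfloor)$, with coordinatewise rounding. Then $\epsilon\le n^{-2}$ and $\log N\le8d\log n$. Condition (C3) holds if $d\le cn/\log n$.
\end{itemize}
\end{pro}

Four comments follow. First, part (a) applies to the indicators of $k-1$ factors, any of which may be an interaction of others. It allows $d$ to be proportional to $n$ for fixed $k$. No condition is placed on connectivity, balance, eigenvalues or leverage, or on the size of $\alpha$ and $\Gamma$. The misspecified function is restricted only through (C1) and (C2).

Second, a small example shows the relation to conditional likelihood. Take one observation in each cell of a $2\times2$ layout, with row and column effects. Put $Z_+=Z_{11}+Z_{22}$ and $Z_-=Z_{12}+Z_{21}$. Let $I_+$ indicate that the cases are exactly the diagonal cells, and $I_-$ that they are exactly the other two. Then $T(\beta)$ is a constant multiple of
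\[
\big(I_+\me^{-\beta^\T Z_+}-I_-\me^{-\beta^\T Z_-}\big)(Z_+-Z_-).
\]
Division by $\me^{-\beta^\T Z_+}+\me^{-\beta^\T Z_-}$ gives the conditional score for such quadruples used by Graham (2017) and Jochmans (2018). The undivided form is also unbiased under the exposure model. Proposition~\ref{pro:rate} does not require the design to contain any such quadruple.

Third, smooth nonlinear working models of fixed dimension are covered as well. Suppose that each model has a parameter in $[0,1]^p$, and that its derivatives in the parameter up to an order $m>p$ are bounded uniformly in $x$. Use as regressors a constant and the Taylor coefficients of order less than $m$ at the points of a grid of mesh $n^{-2/(m+p)}$. There are $O(n^{2p/(m+p)})=o(n/\log n)$ of them, and every function in either model is uniformly within $o(1/n)$ of their span. Since $\Delta(h)\le\Delta(\tilde h)+\sum_i|h_i-\tilde h_i|$, the statistic in part (b) gives $\epsilon\to0$ if either model is correct.

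Fourth, some rounding is needed for continuous regressors: if all $2^n$ sums in (\ref{eq:exact}) are distinct, then $V'=V$ and $T\equiv0$. Evaluating $T$ may also be expensive, and we make no general claim of computational efficiency. The proof of Proposition~\ref{pro:valid} applies equally to an average of finitely many draws of $W$. With two factors, the second draw is a bipartite subgraph with prescribed degrees, which can be sampled almost uniformly in polynomial time (Jerrum et al.~2004).

\section{Efficiency considerations} \label{sec:eff}

The sets $\mathcal C_\tau$ are conservative. For asymptotically exact inference, partition the sample into blocks of sizes $n_1,\ldots,n_J$, using the covariates only. Call $s$ blockwise if $s=(s_1,\ldots,s_J)$, where $s_j$ depends only on the coordinates in block $j$. Then $T=\sum_jT_j$, where $T_j$ is (\ref{eq:T}) computed within block $j$. With $b^{\otimes2}=bb^\T$, define
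\[
\hat H=-\frac1n\frac{\partial T}{\partial\beta^\T}(\hat\beta),\qquad
\hat\Sigma=\frac1n\sum_{j=1}^JT_j(\hat\beta)^{\otimes2},\qquad
\hat\Omega=\hat H^{-1}\hat\Sigma(\hat H^{-1})^\T .
\]
In the next two results, $n\to\infty$ with $(q,B,\sigma,\omega)$ fixed. The design and the distribution may otherwise change with $n$.

\begin{pro} \label{pro:normal}
Assume (C1)--(C3), $\limsup|\beta^*|<B$ and $\epsilon\to0$. Suppose that $s$ is blockwise with $\max_jn_j/n\to0$. Then $\hat\Omega=O_p(1)$, and $\hat\Omega^{-1/2}n^{1/2}(\hat\beta-\beta^*)$ converges in distribution to $\mathrm N(0,I_q)$.
\end{pro}

Suitable blocks are available whenever $d=o\{n/\log(1+k)\}$ in Proposition~\ref{pro:design}(a), or $d=o(n/\log n)$ in part (b). Indeed, let $L_n=o(n)$ be the stated bound on $\log N$. Take $J=\lceil(n/L_n)^{1/2}\rceil$ blocks of nearly equal size, and apply $s$ to each block with the other coordinates set to zero. This multiplies the bounds on $\log N$, $\Delta(g)$ and $\Delta(f)$ by at most $J$. Hence $\log N=o(n)$, and $\Delta\to0$ for each correctly specified function.

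\begin{pro} \label{pro:eff}
In addition to the conditions of Proposition~\ref{pro:normal}, suppose that $\log N=o(n)$ and that both $\Delta(g)\to0$ and $\Delta(f)\to0$. Put $\mu_i=\expit(g_i)$ and
\[
r_i(\beta)=a_i\me^{-Y_i\beta^\T Z_i}(Y_i-\mu_i)(Z_i-f_i),\qquad
H_0=\frac1n\sum_{i=1}^na_i\mu_iP(Y_i=0)\,\var(Z_i\mid Y_i=0).
\]
Then
\[
\hat\beta-\beta^*=\frac{H_0^{-1}}n\sum_{i=1}^nr_i(\beta^*)+o_p(n^{-1/2}).
\]
\end{pro}

The function $r_i$ is (\ref{eq:tan}) with the true nuisance functions and $\phi=a\,\expit(g^*)$. For $a=1$, this is the simple weight proposed by Tan (2019), which is optimal at $\beta^*=0$. Thus, when both models are correct, eliminating $o(n)$ fixed effects from a fixed number of factors gives the same asymptotic variance as using $r_i$ with all of them known.

It remains to ask whether the range in Proposition~\ref{pro:design}(a) can be enlarged. The following lower bound applies to all estimators, even if the outcome model is known to be correct. Its proof is a quantitative form of the mixture argument of Chamberlain (2010).

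\begin{pro} \label{pro:lower}
Let $m\ge1$ divide $n$. There is a design with $d=n/m+1$ integer regressors and absolute row sums at most $2^m$ that has the following property. For every estimator $\tilde\beta$,
\[
P\{|\tilde\beta-\beta^*|\ge\exp(-5m2^m)\}\ge\tfrac12
\]
under some distribution for which the outcome model is correct and (C1), (C2) hold with $q=1$, $B=1$, $\sigma=3/4$, $\omega=1/4$ and $a_i=1$.
\end{pro}

For fixed $k\ge2$, take $m=\lfloor\log_2k\rfloor$. Then uniform consistency already fails at $d=n/m+1$, so the order $n/\log(1+k)$ is optimal, including its dependence on $k$. Taking $m=\lfloor\log\log n\rfloor$ instead gives a design with $d\sim n/\log\log n$ on which no polynomial rate is attainable. Hence $d=o(n)$ is sufficient for a fixed number of factors, but not for general regressors.

\section{Conclusion}

For bounded exposures, a bounded coefficient and linear working models, the double robustness found by Tan (2019) holds exactly with both nuisance parameters eliminated. Under (C2), the parametric rate then depends on counting the values of a sufficient statistic, and is attained with a number of fixed effects proportional to the sample size.

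Several limitations remain. Unlike (\ref{eq:tan}), our construction needs bounded exposures. Condition (C2) excludes exposure vectors that are collinear given $X$, such as a treatment together with its interactions. When $d$ is proportional to $n$, we prove asymptotic normality only for designs that satisfy (C3) after blocking. For arbitrary real regressors, we have not located the threshold between $n/\log n$ and $n/\log\log n$.

\section{Appendix}

Positive constants $c$ and $C$ depend only on $(q,B,\sigma,\omega)$ and may change between occurrences. For a trial value $\beta\in\mathcal B$, put $\delta=\beta^*-\beta$. The symbol $E$ averages over both the data and the auxiliary draws at $\beta$, so that $E(W)=E\{T(\beta)\}$.

Let $\nu_i$ be the law of $Z_i$ given $Y_i=0$. By (\ref{eq:model}),
\[
P(Y_i=y,Z_i\in\dif z)=P(Y_i=0)\exp\{y(g_i+\beta^{*\T}z)\}\,\nu_i(\dif z).
\]
The triples $(Y_i,Z_i,D_i)$ are independent. Hence, given $D$, the retained pairs are independent with laws proportional to $\exp\{y(g_i+\delta^\T z)\}\nu_i(\dif z)$. We use three facts repeatedly.

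\medskip\noindent\emph{Fact 1.} The draw of $V'$ uses only $(D,V)$. Therefore, given $(D,V,V')$, the retained exposures are independent with laws proportional to $\exp(V_i\delta^\T z)\nu_i(\dif z)$. If $\delta=0$, then given $D$ they are independent of $(V,V')$, and the retained $V_i$ are independent Bernoulli variables with means $\mu_i=\expit(g_i)$.

\medskip\noindent\emph{Fact 2.} Given $D$, consider the density of $(V,V')$ and the retained exposures with respect to counting measure and the $\nu_i$. It equals $\exp\{\sum_iv_i(g_i+\delta^\T z_i)\}$ times a symmetric function of $(v,v')$. Put $G=\sum_i(V_i-V_i')g_i$, so that $|G|\le\Delta(g)$. Interchanging $v$ and $v'$ gives, for every continuous $F$,
\begin{align}
E\{F(-W)\}=E\{F(W)\me^{-G-\delta^\T W}\}. \label{eq:swap}
\end{align}

\medskip\noindent\emph{Fact 3.} Given the data, the trial value enters only through the law of $D$. Let $L$ be the likelihood ratio of this law at $\beta'$ to that at $\beta$. Since $w_i\le1/2$, for $|\beta'-\beta|\le n^{-1/2}$ we have
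\begin{align}
E^\circ_\beta|L|^2=\prod_i\Big[1+\frac{|w_i(\beta')-w_i(\beta)|^2}{w_i(\beta)\{1-w_i(\beta)\}}\Big]
\le\exp\{n(\me^{|\beta'-\beta|}-1)^2\}\le\me^3. \label{eq:chi}
\end{align}
The formula for $L$ is entire in $\beta'$, and (\ref{eq:chi}) also holds for complex $\beta'$.

\begin{proof}[Proof of Proposition~\ref{pro:valid}]
Take $\delta=0$ and $\epsilon\le1$. We show that, for unit vectors $u$ and real $t$,
\begin{align}
E\exp(tu^\T W)\le\exp(1/2+|t|+nt^2/2),\qquad |E(W)|\le C\epsilon\,n^{1/2}. \label{eq:null}
\end{align}
The first bound implies $E|W|^4\le Cn^2$.

Suppose that $\epsilon=\Delta(f)$. Then $W$ differs by at most $\epsilon$ from $\sum_i(V_i-V_i')(Z_i-f_i)$. By Fact 1, the terms of this sum are independent and centered given $(D,V,V')$. Their projections on $u$ have ranges of length at most 2. Both bounds follow, the first by Hoeffding's lemma.

Suppose that $\epsilon=\Delta(g)$, and condition on $D$ and the retained exposures. The probabilities of $V$ at two admissible points with the same value of $s$ differ by a factor of at most $\me$. The law of $V'$ averages these probabilities over each level set, so it is at most $\me$ times the law of $V$. Write
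\[
W=\sum_iD_i(V_i-\mu_i)Z_i-\sum_iD_i(V_i'-\mu_i)Z_i .
\]
The Cauchy--Schwarz inequality and Hoeffding's lemma give
\[
E\exp(tu^\T W)\le(\me^{nt^2/2})^{1/2}(\me^{1+nt^2/2})^{1/2},
\]
which proves the first bound. By (\ref{eq:swap}), $2E(W)=E\{W(1-\me^{-G})\}$, which proves the second.

Unbiasedness is the case $\epsilon=0$ of (\ref{eq:null}). By Jensen's inequality, the first bound in (\ref{eq:null}) also holds for $T(\beta^*)$. Thus, for $x\ge0$,
\begin{align}
P\{|T(\beta^*)|_\infty>1+x\}\le2q\,\me^{1/2}\me^{-x^2/(2n)}\le4q\,\me^{-x^2/(2n)}, \label{eq:tail}
\end{align}
and the coverage statement follows.
\end{proof}

The next lemma is the main step. Its last part uses the case $F=1$ of (\ref{eq:swap}), an identity of the type introduced by Jarzynski (1997).

\begin{lem} \label{lem:drift}
Assume (C1)--(C3) and $\epsilon\le1$. Put $\sigma_1=\sigma\me^{-4B}$ and $\kappa=\sigma_1/2$. For every $\beta\in\mathcal B$,
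\[
E\exp(-\kappa\delta^\T W)\le C\exp(-cn|\delta|^2).
\]
This remains true if $\omega$ is replaced by $0.9\omega$ in (C2) only.
\end{lem}

\begin{proof}
Let $\rho=\sum_i|V_i-V_i'|$. We first show that $\rho$ is of order $n$. Given $D$, the conditional law of $V'$ given $V$ is one of at most $N$ probability measures. Bounding it by their sum, we obtain
\begin{align*}
E(\me^{-\rho}\mid D)&\le N\max_{v'\le D}E\Big\{\exp\Big(-\sum_i|V_i-v_i'|\Big)\,\Big|\,D\Big\}\\
&=N\prod_{i:D_i=1}\Big\{1-(1-\me^{-1})\min_yP(Y_i=y\mid D_i=1)\Big\}.
\end{align*}
The $D_i$ are independent, and $P(D_i=1,Y_i=y)\ge\frac12a_i\me^{-2B}P(Y_i=y)$. Therefore
\begin{align*}
E(\me^{-\rho})&\le N\prod_i\Big\{1-(1-\me^{-1})\min_yP(D_i=1,Y_i=y)\Big\}\\
&\le\exp\big[\{0.5-0.9(1-\me^{-1})\}\,\omega\me^{-2B}n/2\big]\le\me^{-cn}.
\end{align*}
By Jensen's inequality,
\begin{align}
E(\me^{-t\rho})\le\me^{-ctn}\qquad(0\le t\le1). \label{eq:rho}
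\end{align}

Next let $\Lambda_i(t)=\log\int\exp\{t\delta^\T(z-f_i)\}\nu_i(\dif z)$, so that $\Lambda_i(0)=\Lambda_i'(0)=0$. For $t\in[0,1]$, $\Lambda_i''(t)$ is the variance of $\delta^\T Z$ under a law whose density with respect to $\nu_i$ is at least $\me^{-2|\delta|}\ge\me^{-4B}$. Hence
\[
\sigma_1|\delta|^2\le\Lambda_i''(t)\le|\delta|^2 .
\]
Since $\sigma\le1$, we have $\kappa\le1/2$ and $\sigma_1|\delta|^2\le4B^2\me^{-4B}\le1$. By Fact 1, the function $\ell(t)=\log E(\me^{-t\delta^\T W}\mid D,V,V')$ equals
\begin{align}
-t\delta^\T\sum_i(V_i-V_i')f_i+\sum_{V_i>V_i'}\{\Lambda_i(1-t)-\Lambda_i(1)\}+\sum_{V_i<V_i'}\Lambda_i(t). \label{eq:ell}
\end{align}
Each of the last two sums has $\rho/2$ terms, because $s(v)$ determines $\sum_iv_i$.

Suppose that $\Delta(f)\le1$. At $t=\kappa$, the first term of (\ref{eq:ell}) is at most $B$. Also,
\[
\Lambda_i(1)-\Lambda_i(1-\kappa)\ge\kappa\Lambda_i'(1/2)\ge\kappa\sigma_1|\delta|^2/2,\qquad
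\Lambda_i(\kappa)\le\kappa^2|\delta|^2/2=\kappa\sigma_1|\delta|^2/4 .
\]
Thus $\ell(\kappa)\le B-\kappa\sigma_1|\delta|^2\rho/8$, and (\ref{eq:rho}) gives the result.

Suppose that $\Delta(g)\le1$. The first term of (\ref{eq:ell}) may now be large, but it is linear in $t$. We have $\ell(0)=0$ and $\ell''\ge\sigma_1|\delta|^2\rho$ on $[0,1]$, so
\[
\ell(\kappa)\le\kappa\ell(1)-\kappa(1-\kappa)\sigma_1|\delta|^2\rho/2 .
\]
By (\ref{eq:swap}) with $F=1$, $E\{\me^{\ell(1)}\}=E(\me^{-\delta^\T W})\le\me$. H\"older's inequality gives
\[
E\{\me^{\ell(\kappa)}\}\le\me^\kappa\{E\exp(-\kappa\sigma_1|\delta|^2\rho/2)\}^{1-\kappa},
\]
and (\ref{eq:rho}) again gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rate}]
Take a maximal $n^{-1/2}$-separated subset of $\mathcal B$. Fix one of its points $\beta$, and put $h=n^{1/2}|\delta|$. For every $\beta'\in\mathcal B$ within $n^{-1/2}$ of $\beta$, Jensen's inequality, the Cauchy--Schwarz inequality and (\ref{eq:chi}) give
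\[
\exp\{-\kappa\delta^\T T(\beta')\}\le\{E^\circ_{\beta'}(\me^{-\kappa\delta^\T W/2})\}^2\le\me^3E^\circ_\beta(\me^{-\kappa\delta^\T W}).
\]
The right side does not depend on $\beta'$. By Markov's inequality and Lemma~\ref{lem:drift}, the probability that $|T(\beta')|\le tn^{1/2}$ for some such $\beta'$ is at most $C\exp(\kappa th-ch^2)$.

For each integer $j\ge1$, at most $Cj^q$ points of the separated set have $h\le j$. Summing the bound over the points with $h\ge C_1t$, for a large constant $C_1$, gives at most $C\me^{-t^2}$. Thus, for each $t\ge1$, with probability at least $1-C\me^{-t^2}$,
\[
\beta'\in\mathcal B\ \text{ and }\ |T(\beta')|\le tn^{1/2}\quad\Longrightarrow\quad|\beta'-\beta^*|\le(C_1+1)t\,n^{-1/2}.
\]
By (\ref{eq:tail}), $|T(\hat\beta)|\le|T(\beta^*)|\le Ctn^{1/2}$ with probability at least $1-C\me^{-t^2}$. Apply the implication with $Ct$ in place of $t$ for $\hat\beta$, and with $C\{t+\sqrt{\log(1/\tau)}\}$ for $\mathcal C_\tau$.
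\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:design}]
(a) The equality $\epsilon=0$ is immediate. Coordinate $j$ of (\ref{eq:exact}) takes at most $1+\sum_i|U_{ij}|$ values, and concavity of the logarithm gives the bound on $\log N$. The intercept ensures $k\ge1$. For $x=d/n\le1$,
\[
x\log(1+k/x)\le x\log(1+k)+x\log(1/x).
\]
The right side tends to zero with $x\log(1+k)$, uniformly in $k\ge1$. This gives (C3).

(b) Each coordinate of $\lfloor n^4Q^\T v\rfloor$ takes at most $2n^{9/2}+2\le n^6$ values. Hence $N\le(n+1)n^{6d}\le n^{8d}$. Since $Q$ has at most $n$ columns, $s(v)=s(v')$ implies $|Q^\T(v-v')|\le n^{-7/2}$. A vector $h$ in the column space with $|h|_\infty\le n$ has $|Q^\T h|\le n^{3/2}$, so $\Delta(h)\le n^{-2}$. Apply this to $(g_i)$ if the outcome model is correct, and to $(u^\T f_i)$ for all unit $u$ if the exposure model is correct.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:normal}]
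The $T_j$ are independent. The quantities $\Delta(g)$ and $\Delta(f)$ for one block are no larger than for the whole sample, so (\ref{eq:null}) holds within each block. Let $W_j$ be the part of $W$ from block $j$, and put $M_j=(E^\circ_{\beta^*}|W_j|^2)^{1/2}$. Then
\[
E(M_j^4)\le Cn_j^2,\qquad|E\{T_j(\beta^*)\}|\le C\epsilon\,n_j^{1/2}.
\]
By Fact 3 within block $j$, $T_j$ is entire and $|T_j|\le CM_j$ on the complex ball of radius $n_j^{-1/2}$ about $\beta^*$. By Cauchy's inequality, its first and second derivatives on the ball of half that radius are bounded by $Cn_j^{1/2}M_j$ and $Cn_jM_j$.

Put $H=-n^{-1}E\{\partial T(\beta^*)/\partial\beta^\T\}$ and $\Sigma=n^{-1}\var\{T(\beta^*)\}$. Both are bounded. Each entry of $\partial T(\beta^*)/\partial\beta^\T$ has variance at most $C\sum_jn_j^2=o(n^2)$, and $\sum_jn_jE(M_j)=o(n^{3/2})$. Taylor's theorem gives, for every fixed $t$,
\begin{align}
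E\sup_{|h|\le t}\big|T(\beta^*+n^{-1/2}h)-T(\beta^*)+n^{1/2}Hh\big|=o(n^{1/2}). \label{eq:linear}
\end{align}

We now bound $H$ and $\Sigma$ from below. Let $u$ be a unit vector and $\delta=tn^{-1/2}u$, where $t$ is a large constant. Lemma~\ref{lem:drift} and Jensen's inequality give
\begin{align}
\kappa\delta^\T E\{T(\beta^*-\delta)\}\ge ct^2-C. \label{eq:slope}
\end{align}
By (\ref{eq:null}) and (\ref{eq:linear}), the left side is $\kappa t^2u^\T Hu+o(1)$, uniformly in $u$. Hence $u^\T Hu\ge c$ for large $n$.

Let $P_\delta$ be the distribution with coefficient $\beta^*+\delta$ and the same $(g_i,\nu_i)$. Its likelihood ratio with respect to $P$ is a product of independent factors with mean 1 and values in $[\me^{-2|\delta|},\me^{2|\delta|}]$. The second moment of this ratio is therefore bounded, and the same holds with $P$ and $P_\delta$ interchanged. For large $n$, $P_\delta$ satisfies the conditions of Lemma~\ref{lem:drift} with $0.9\omega$. Applying (\ref{eq:slope}) under $P_\delta$ shows that $u^\T T(\beta^*)$ has mean at least $cn^{1/2}$ under $P_\delta$. Under $P$ its mean is $o(n^{1/2})$. The difference is the covariance of $u^\T T(\beta^*)$ with the likelihood ratio, so the Cauchy--Schwarz inequality gives $u^\T\Sigma u\ge c$.

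Since $\sum_jE|T_j(\beta^*)|^4=o(n^2)$ and $E\{T(\beta^*)\}=o(n^{1/2})$, Lyapunov's theorem shows that $(n\Sigma)^{-1/2}T(\beta^*)$ is asymptotically standard normal. The point $\beta^*+(nH)^{-1}T(\beta^*)$ lies in $\mathcal B$ with probability tending to 1, and $T$ is $o_p(n^{1/2})$ there by (\ref{eq:linear}). Thus $T(\hat\beta)=o_p(n^{1/2})$. Proposition~\ref{pro:rate} and (\ref{eq:linear}) now yield
\begin{align}
\hat\beta-\beta^*=(nH)^{-1}T(\beta^*)+o_p(n^{-1/2}). \label{eq:expand}
\end{align}

The derivative bounds give $\hat H-H=o_p(1)$ and
\[
\sum_j|T_j(\hat\beta)-T_j(\beta^*)|^2\le O_p(n^{-1})\sum_jn_jM_j^2=o_p(n).
\]
Finally, $n^{-1}\sum_jT_j(\beta^*)^{\otimes2}$ has mean $\Sigma+O(\epsilon^2)$, and its entries have variance $o(1)$. Hence $\hat\Sigma-\Sigma=o_p(1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:eff}]
Take $\beta=\beta^*$ and put $\bar V_i=E(V_i'\mid D,V)$. Given $D$, the retained $V_i$ are independent. The sum of their mutual informations with $s(V)$ is therefore at most the entropy of $s(V)$, which is at most $\log N$. By Pinsker's inequality,
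\[
E\sum_iD_i\big[E\{V_i\mid D,s(V)\}-\mu_i\big]^2\le\tfrac12\log N .
\]
Given $D$ and $s(V)$, the law of $V$ has density between $\me^{-\Delta(g)}$ and $\me^{\Delta(g)}$ with respect to the law of $V'$. Thus $|\bar V_i-E\{V_i\mid D,s(V)\}|\le\me^{\Delta(g)}-1$, and
\[
E\sum_iD_i(\bar V_i-\mu_i)^2=o(n).
\]

Up to an error of at most $\Delta(f)$, the mean of $W$ given the data and $D$ is
\[
\sum_iD_i(Y_i-\mu_i)(Z_i-f_i)+\sum_iD_i(\mu_i-\bar V_i)(Z_i-f_i).
\]
By Fact 1, the second sum has second moment at most $E\sum_iD_i(\bar V_i-\mu_i)^2$. Average over $D$ and use Jensen's inequality. With $\lambda=\me^{-B}/2$, we obtain
\begin{align}
T(\beta^*)=\lambda\sum_ir_i(\beta^*)+o_p(n^{1/2}). \label{eq:oracle}
\end{align}

Let $\delta=n^{-1/2}u$ for a fixed unit vector $u$. The same argument under $P_\delta$ gives (\ref{eq:oracle}) at $\beta^*+\delta$. That relation also holds under $P$, because the likelihood ratios have bounded second moments. Subtract the two relations and use (\ref{eq:linear}). The $r_i$ are independent with bounded derivatives, and $-n^{-1}\sum_iE\{\partial r_i(\beta^*)/\partial\beta^\T\}=H_0$. It follows that $Hu=\lambda H_0u+o(1)$. Substitution of this and (\ref{eq:oracle}) into (\ref{eq:expand}) proves the result.
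\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
Form $n/m$ strata of size $m$. For $t=1,\ldots,m$, unit $t$ in stratum $j$ has $X=U=(1,2^{t-1}e_j^\T)^\T$, where $e_j$ is the $j$th coordinate vector. Exposures take values $\pm1$. Put $K=2^m$. The intercept will be zero, and each stratum will have a coefficient $b/K^2$ with $b\in\{0,\ldots,K-1\}$. Thus $0\le g_i\le1/2$.

Consider one stratum with $\beta^*=0$. Identify its response vector $y$ with $l=\sum_t2^{t-1}y_t\in\{0,\ldots,K-1\}$. The probability of $l$ is $\xi_b^l/c_b$, where $\xi_b=\exp(b/K^2)$ and $c_b\le\me K$. The nodes $\xi_b$ lie in $[1,2]$ and are at least $K^{-2}$ apart. The coefficients of their Lagrange basis polynomials are therefore at most $(3K^2)^{K-1}$ in absolute value. Hence the matrix $(\xi_b^l/c_b)$ is invertible, and the entries of its inverse are bounded by $(3K^2)^K$.

Let each of the $m$ exposures have mean $1/2$ or $-1/2$. The matrix of their joint probabilities, indexed by values and means, is the $m$th tensor power of
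\[
\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}.
\]
The entries of its inverse are bounded by $(3/2)^m\le K$. The resulting $K^2$ laws for the stratum thus form a basis of the signed measures on its sample space. The inverse of the basis matrix has entries bounded by $K(3K^2)^K$.

Let $R_\delta$ be the law of the stratum when $b$ is uniform, the exposures are uniform and independent of $b$, and $\beta^*=\delta$. Then $R_0$ is the mixture of the basis laws with equal weights $K^{-2}$. Since $\expit$ has Lipschitz constant $1/4$, we have $\|R_\delta-R_0\|_1\le m\delta/2\le K\delta$. Choose
\[
\delta=K^{-4}(3K^2)^{-K}.
\]
Every coordinate of $R_\delta$ in the basis then differs from $K^{-2}$ by at most $K^{-2}$, and so is nonnegative. The coordinates sum to 1. Hence $R_\delta$ is also a mixture of laws with $\beta^*=0$.

Mix independently across strata. The same law for the whole sample is then a mixture of distributions with $\beta^*=0$, and a mixture of distributions with $\beta^*=\delta$. In every component the logits lie in $[-1,1]$ and $|f_i|\le1/2$, so (C1) and (C2) hold with the stated constants. One of the events $\{\tilde\beta\ge\delta/2\}$ and $\{\tilde\beta<\delta/2\}$ has probability at least $1/2$ under the common law. Under some component, therefore, the error is at least $\delta/2\ge\exp(-5m2^m)$ with probability at least $1/2$.
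\end{proof}

\vspace{.15in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.05in}

\item Barber, R.F. and Janson, L. (2022) ``Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling,'' {\em Annals of Statistics}, 50, 2514--2544.

\item Bonhomme, S. and Dano, K. (2024) ``Functional differencing in networks,'' {\em Revue \'Economique}, 75, 147--175.

\item Bonhomme, S., Jochmans, K., Newey, W.K., and Weidner, M. (2026) ``Higher-order Neyman orthogonality in moment-condition models,'' arXiv:2605.10842.

\item Bonvini, M., Kennedy, E.H., Dukes, O., and Balakrishnan, S. (2024) ``Doubly-robust inference and optimality in structure-agnostic models with smoothness,'' arXiv:2405.08525.

\item Chamberlain, G. (2010) ``Binary response models for panel data: Identification and information,'' {\em Econometrica}, 78, 159--168.

\item Chang, W. and Kuchibhotla, A.K. (2026) ``Sharp debiasing for smooth functional estimation in Banach spaces,'' arXiv:2604.01470.

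\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Chen, X., Liu, L., and Mukherjee, R. (2024) ``Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics,'' arXiv:2408.06103.

\item Cox, D.R. (1958) ``The regression analysis of binary sequences,'' {\em Journal of the Royal Statistical Society}, Ser.~B, 20, 215--242.

\item Dukes, O., Vansteelandt, S., and Whitney, D. (2024) ``On doubly robust inference for double machine learning in semiparametric regression,'' {\em Journal of Machine Learning Research}, 25; arXiv:2107.06124.

\item Fern\'andez-Val, I. and Weidner, M. (2016) ``Individual and time effects in nonlinear panel models with large $N$, $T$,'' {\em Journal of Econometrics}, 192, 291--312.

\item Fithian, W. and Hastie, T. (2014) ``Local case-control sampling: Efficient subsampling in imbalanced data sets,'' {\em Annals of Statistics}, 42, 1693--1724.

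\item Ghosh, S. and Tan, Z. (2022) ``Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data,'' {\em Bernoulli}, 28, 1675--1703.

\item Graham, B.S. (2017) ``An econometric model of network formation with degree heterogeneity,'' {\em Econometrica}, 85, 1033--1063.

\item Jarzynski, C. (1997) ``Nonequilibrium equality for free energy differences,'' {\em Physical Review Letters}, 78, 2690--2693.

\item Jerrum, M., Sinclair, A., and Vigoda, E. (2004) ``A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries,'' {\em Journal of the ACM}, 51, 671--697.

\item Jochmans, K. (2018) ``Semiparametric analysis of network formation,'' {\em Journal of Business \& Economic Statistics}, 36, 705--713.

\item Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.J. (2024) ``When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators,'' arXiv:2411.02909.

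\item Liu, M., Zhang, Y., and Zhou, D. (2021) ``Double/debiased machine learning for logistic partially linear model,'' {\em Econometrics Journal}, 24, 559--588.

\item Rosenbaum, P.R. (1984) ``Conditional permutation tests and the propensity score in observational studies,'' {\em Journal of the American Statistical Association}, 79, 565--574.

\item Shah, R.D. and B\"uhlmann, P. (2023) ``Double-estimation-friendly inference for high-dimensional misspecified models,'' {\em Statistical Science}, 38, 68--91.

\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' {\em Statistics \& Probability Letters}, 155, 108577; arXiv:1901.09138.

\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

\end{description}

\end{document}
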